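# How far can discretization bias be reduced? Minimax limits for linear continuous-time treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Crawford (2023) computed the bias of the discrete-time g-formula when treatment and outcome follow a linear stochastic differential equation. They asked how the number of subjects $n$ should be traded against the number of visits $J$. We determine how much any method can gain over the g-formula in their model and its multivariate extension.

We study the effect of a sustained treatment in Gaussian linear processes of fixed dimension. Variances are bounded, the baseline law is nondegenerate, and the treatment equation has bounded drift coefficients. The outcome and covariates may react arbitrarily fast. For $J$ above a constant, the minimax error on an equidistant grid has order
$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{1}{J\log n}+\frac KJ\Big\},$$
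where $K$ bounds the ratio of oscillation to damping. In the bivariate model $K=0$. There the effect is exactly identified, yet the $1/J$ bias of the g-formula can be reduced only by a factor of order $\log n$.

Moving the visits helps far more. With at least one covariate and $K\le1$, order $\log\log n$ visits on a deterministic grid shared by all subjects are necessary and sufficient for root-$n$ estimation.

## 1 Introduction

Longitudinal studies record treatments and outcomes at scheduled visits, although both keep changing in between. Sequential exchangeability can then fail for the recorded data even when it holds in continuous time (Zhang, Joffe and Small, 2011). Estimates from g-methods can change substantially with the width of the time bins (Sofrygin et al., 2019; Adams, Saria and Rosenblum, 2020).

Sun and Crawford (2023) made this problem explicit for a bivariate linear data-generating process (DGP). They derived the "identification bias" of the g-formula and proved that it vanishes as the grid becomes dense. They also proposed a heuristic sensitivity measure, and called for valid bias-corrected confidence intervals and for designs that balance subjects against visits.

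At first sight the bias can simply be removed. The one-step regression matrix of a linear DGP is a matrix exponential of the drift. Its logarithm recovers the drift unless rapid oscillations are aliased by the grid (Phillips, 1973; Hansen and Sargent, 1983; Kessler and Rahbek, 2004). For one fixed DGP without aliasing, this gives a root-$n$ estimator. However, the logarithm is numerically unstable, as Yue et al. (2016) illustrate alongside their sampling theorem. Moreover, an investigator rarely knows how fast the outcome and covariates react. These results do not say what accuracy can be guaranteed without that knowledge.

In this paper, we answer that question with matching upper and lower bounds. We first find the smallest worst-case identification bias of any strategy. We then find the minimax error from $n$ subjects on an equidistant grid. It contains a term $1/(J\log n)$ that remains when there is no aliasing at all. Finally, we determine how many visits root-$n$ estimation requires when their times may be chosen, and we draw consequences for confidence intervals and sensitivity analysis. To our knowledge, these rates are new.

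The upper bounds rest on two sampling inequalities for sums of exponentials. The closest result we know is the discrete Turán–Nazarov inequality of Friedland and Yomdin (2011). It bounds a supremum norm, with a constant exponential in the fastest decay rate. Our inequalities bound an integral norm, with no dependence on that rate.

## 2 Review of the g-formula under linear DGPs

Rescale the study period to $[0,1]$. Let $X_t=(Y_t,Z_t,W_t)\in\mathbb R^d$ collect a scalar outcome, $d-2\ge0$ covariates, and a scalar treatment. Suppose that
$$dX_t=-\beta X_t\,dt+\sigma\,dB_t, \tag{1}$$
where $\beta$ and $\sigma$ are unknown constant matrices, $B$ is a standard Brownian motion, and $X_0$ is Gaussian and independent of $B$. Sun and Crawford study equation (1) with $d=2$.

The potential outcome $Y^w$ is defined by deleting the treatment equation and substituting the plan $w$ for $W$ in the other equations. Our estimand is the contrast used in their simulations,
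$$\tau=\mathbb E[Y_1^{w\equiv1}]-\mathbb E[Y_1^{w\equiv0}].$$

We observe $n$ independent subjects on a common deterministic grid $\mathcal T=\{0=t_0<\dots<t_J=1\}$. On the equidistant grid $t_k=k/J$, the g-formula propagates the mean by $e^{-\beta/J}$ and resets the treatment to its planned value after each step. Write $\tau_J^g$ for the resulting contrast. Theorem 2 of Sun and Crawford gives $\tau^g_J\to\tau$ for each fixed bivariate DGP.

## 3 Linear DGPs with unknown time scales

### 3.1 Assumptions

Fix $M\ge3$ and let $K\ge0$.

**Assumption 1 (Bounded variances).** $\operatorname{Var}(X_0)\succeq M^{-1}I$, and $\operatorname{Var}(X_t)\preceq MI$ for $0\le t\le1$.

**Assumption 2 (Bounded treatment drift).** The row of $\beta$ in the treatment equation has Euclidean norm at most $M$.

**Assumption 3 (Oscillation relative to damping).** Every eigenvalue $\lambda$ of $\beta$ satisfies $|\operatorname{Im}\lambda|\le K(\operatorname{Re}\lambda)_++\pi M^2$.

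Let $\mathcal M(K)$ be the class of DGPs (1) that satisfy these assumptions. It allows treatment-confounder feedback, and it allows the outcome and covariate equations to have arbitrarily large coefficients. Every DGP with a nonsingular baseline covariance belongs to $\mathcal M(0)$ for some $M$.

When $d=2$, Assumptions 1 and 2 already imply Assumption 3 with $K=0$ (see Appendix A). **We therefore set $K=0$ whenever $d=2$.**

*Remark 1 (The role of Assumption 2).* Some restriction on the treatment is necessary. Take $\beta=\lambda\begin{pmatrix}1&\mp1\\0&1\end{pmatrix}$, $\sigma\sigma^\top=\beta+\beta^\top$ and $X_0\sim N(0,I)$. The two effects are $\pm(1-e^{-\lambda})$. On any fixed grid, both observed laws converge to that of independent standard normal vectors as $\lambda\to\infty$.

### 3.2 Measures of error

An *identification strategy* is any functional $\theta$ of the law $P_J$ of one subject's data on the equidistant grid. For a finite sample on a grid $\mathcal T$, the minimax error is
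$$\mathcal R(n,\mathcal T)=\inf_{\hat\tau}\sup_{\mathcal M(K)}\mathbb E|\hat\tau-\tau|.$$
We write $\mathcal R_{\rm eq}(n,J)$ for its value on the equidistant grid. We write $\mathcal R_{\rm opt}(n,J)$ for its infimum over grids with $J$ visits after baseline.

Throughout, $c$, $C$, $J_0$ and the constants in $\asymp$ are positive and depend only on $d$ and $M$. Theorems 1–3 and their corollaries assume $n\ge d+3$ and $J\ge J_0$.

## 4 Limits of bias correction

All proofs are in Appendix A.

### 4.1 Identification bias

We begin with infinitely many subjects.

**Theorem 1.** *Under Assumptions 1–3, uniformly in $K\ge0$ and $J\ge J_0$,*
$$\sup_{\mathcal M(K)}|\tau_J^g-\tau|\asymp\min\Big\{1,\frac{1+K}J\Big\},\qquad \inf_\theta\sup_{\mathcal M(K)}|\theta(P_J)-\tau|\asymp\min\Big\{1,\frac KJ\Big\}.$$

For fixed $K$, the g-formula thus converges uniformly, however fast the outcome and covariates react. For $K\ge1$, no strategy improves on it by more than a constant factor. For $K=0$, the effect is exactly identified.

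### 4.2 Finite samples

Our main result shows how little of this exact identification survives sampling error.

**Theorem 2.** *Under Assumptions 1–3, uniformly in $K\ge0$, $n\ge d+3$ and $J\ge J_0$,*
$$\mathcal R_{\rm eq}(n,J)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac1{J\log n}+\frac KJ\Big\}. \tag{2}$$
*Moreover, $\tau^g_J$ can be estimated with mean absolute error at most $Cn^{-1/2}$, uniformly over $\mathcal M(K)$.*

In the bivariate model, the best method therefore replaces the $1/J$ bias by $1/(J\log n)$. To halve this term, an investigator can double the number of visits or square the number of subjects.

The source of the logarithm is simple. A component that relaxes at rate $\lambda$ can contribute order $1/\lambda$ to the effect, while its trace at the next visit has size $e^{-\lambda/J}$. Once $\lambda$ exceeds a multiple of $J\log n$, that trace is lost in sampling noise. The upper bound shows that no combination of components, including repeated or nearly repeated ones, can hide a larger effect.

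### 4.3 Unequally spaced visits

Theorem 2 implies that root-$n$ accuracy needs at least order $\sqrt n/\log n$ equidistant visits. Geometric spacing is a classical remedy when measuring relaxation rates (Bertero, Brianzi and Pike, 1985). A geometric grid needs order $\log n$ points to reach the time scale $n^{-1/2}$. For the causal effect, far fewer suffice.

**Theorem 3.** *Under Assumptions 1–3 with $d\ge3$ and $0\le K\le1$, there is $r\in(0,1)$, depending only on $d$, such that for $n\ge d+3$ and $J\ge J_0$,*
$$c\,n^{-1/2+10^{-J}}\le\mathcal R_{\rm opt}(n,J)\le C\,n^{-1/2+r^J}.$$
*Hence order $\log\log n$ visits are necessary and sufficient for error $O(n^{-1/2})$. The upper bound also holds for $d=2$.*

The grid in the upper bound consists of small clusters of visits that approach baseline at a doubly exponential rate. Theorems 2 and 3 settle the tradeoff between subjects and visits for these classes.

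**Corollary 1.** *Fix $K$ and impose the budget $nJ\le N$. As $N\to\infty$, the smallest minimax error has the following order, with constants that may also depend on $K$.*

| Grid | Class | Error |
|---|---|---|
| Equidistant | $d\ge3,\ K>0$ | $N^{-1/3}$ |
| Equidistant | $d\ge2,\ K=0$ | $(N\log N)^{-1/3}$ |
| Best common grid | $d\ge3,\ K\le1$ | $(\log\log N/N)^{1/2}$ |

*Remark 2 (Independent noises).* For $d\ge3$ and $K\le1$, all the lower bounds hold even when $\sigma$ is known to be diagonal. They are therefore not caused by shocks shared between treatment and outcome. For $d=2$, and for $K>1$, our constructions use correlated noises, which model (1) allows.

## 5 Confidence intervals and sensitivity analysis

The same rate governs bias-corrected intervals.

**Corollary 2.** *On the equidistant grid, consider intervals that cover $\tau$ with probability at least $0.95$ throughout $\mathcal M(K)$. Their smallest worst-case expected length has the order in (2).*

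The heuristic measure $\zeta$ of Sun and Crawford divides the distance between zero and a confidence interval for $\tau^g_J$ by $|\hat\tau^g_J-\hat\tau^g_{J/2}|$. Large values are meant to suggest that discretization cannot explain an estimated effect. With one covariate, no threshold guarantees this.

**Proposition 1.** *Let $d\ge3$. For every even $J$ and every $z>0$, some DGP in $\mathcal M(0)$ satisfies*
$$\tau=0\qquad\text{and}\qquad|\tau_J^g|>z\,|\tau_J^g-\tau_{J/2}^g|>0.$$

Under this DGP, consistent estimates and an interval shrinking to $\tau_J^g$ give $\Pr(\zeta>z)\to1$, although the null hypothesis is true.

## 6 Discussion

When reaction speeds are unknown, the timing of visits matters much more than the method of bias correction. On an equidistant grid, the g-formula is within a logarithmic factor of the best method for our classes. A better grid improves the error by a power of the measurement budget.

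These are statements about orders of magnitude, and we have not optimized the constants. The estimator used for $K\le1$ requires knowledge of $M$ and $K$ and solves a nonconvex fitting problem. Our lower bounds concern a grid shared by all subjects and do not cover individual schedules.

We leave three questions open:

1. What is the minimax error for $d=2$ when the two noises are known to be independent?
2. What is the sharp constant multiplying $\log\log n$ in Theorem 3, and how does the required number of visits grow with $K$?
3. How do the rates change when the number of covariates grows with $n$?

## Appendix A: Proofs

Put $m=2d$, $L=\pi M^2$ and $\|f\|_1=\int_0^1|f|$, and let $*$ denote convolution on $[0,\infty)$. On the equidistant grid, write $\Delta=1/J$ and $f_k=f(k\Delta)$.

### Response functions

Let $e_Y$ and $e_W$ be the coordinate vectors of the outcome and treatment, and set
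$$\Phi(t)=e^{-t\beta},\qquad F(t)=e_W^\top\Phi(t)e_W,\qquad G(t)=e_Y^\top\Phi(t)e_W.$$
Thus $F(t)$ and $G(t)$ are the coefficients of $W_0$ in the regressions of $W_t$ and $Y_t$ on $X_0$.

Since $\operatorname{Var}(X_t)\succeq\Phi(t)\operatorname{Var}(X_0)\Phi(t)^\top$, Assumption 1 gives $\|\Phi(t)\|\le M$ on $[0,1]$. Hence $\|\Phi(t)\|\le M^{t+1}$ for all $t\ge0$, and every eigenvalue of $\beta$ has real part at least $-\log M\ge-L$. We have $F(0)=1$ and $G(0)=0$, and Assumption 2 gives $|F'|\le M^2$ on $[0,1]$.

Suppose $d=2$ and $\beta$ has eigenvalues $x\pm i\omega$ with $\omega\ge\pi$. Then $F(\pi/\omega)=-e^{-x\pi/\omega}<0$, so $1\le M^2\pi/\omega$. This proves that Assumption 3 holds with $K=0$ when $d=2$.

We next represent the intervention by shocks that offset the natural movement of the treatment. This device is familiar from policy analysis with impulse responses (Sims and Zha, 2006).

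**Lemma 1.** *There is a measure $\nu=\delta_0+u(t)\,dt$ with $|u|\le C$ such that $F*\nu=1$ on $[0,1]$ and $\tau=(G*\nu)(1)$. With $\alpha_k=F_{k-1}-F_k$,*
$$\tau_J^g=\sum_{p\ge0}T_p,\qquad T_p=\sum_{\substack{k_1,\dots,k_p\ge1\\k_1+\dots+k_p\le J}}G_{J-k_1-\dots-k_p}\,\alpha_{k_1}\cdots\alpha_{k_p},\qquad |T_p|\le\frac{M^{2p+1}}{p!}. \tag{3}$$
*Finally, $|\tau^g_J-\tau|\le C\min\{1,\Delta\|G'\|_1\}$.*

*Proof.* The difference $\xi(t)$ between the mean states under the two plans satisfies $\xi(0)=e_W$ and $\xi'=-\beta\xi+ue_W$, where $u=e_W^\top\beta\xi$. Variation of constants gives $\xi=(\Phi e_W)*\nu$. Thus $|u(t)|\le M^2(1+\int_0^t|u|)$, and Gronwall's inequality bounds $u$. The $W$ and $Y$ coordinates of $\xi$ give the first claim.

The g-formula recursion is $\xi^g_k=\Phi(\Delta)\xi^g_{k-1}+\nu_ke_W$, where $\xi^g_0=e_W$ and $\nu_k$ restores the treatment coordinate to one. With $\nu_0=1$, we obtain
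$$\sum_{j\le k}F_{k-j}\nu_j=1,\qquad \tau_J^g=\sum_{j\le J}G_{J-j}\nu_j.$$
Differencing the first identity gives $\nu_k=\sum_{j<k}\alpha_{k-j}\nu_j$ for $k\ge1$. Iterating gives the series in (3). The sum $T_p$ has $\binom Jp$ terms and $|\alpha_k|\le M^2\Delta$, which gives its bound. In particular, $\tau$ and $\tau_J^g$ are bounded.

Now let $\bar\nu_0=1$ and $\bar\nu_j=\int_{t_{j-1}}^{t_j}u$. For $f\in\{F,G\}$,
$$\Big|(f*\nu)(t_k)-\sum_{j\le k}f_{k-j}\bar\nu_j\Big|\le C\Delta\|f'\|_1.$$
With $D_k=\sum_{j\le k}(\bar\nu_j-\nu_j)$, summation by parts gives
$$\sum_{j\le k}f_{k-j}(\bar\nu_j-\nu_j)=f_0D_k+\sum_{j<k}(f_{k-j}-f_{k-j-1})D_j.$$
Taking $f=F$ yields $|D_k|\le C\Delta+M^2\Delta\sum_{j<k}|D_j|$, so $|D_k|\le C\Delta$. Taking $f=G$ and $k=J$ finishes the proof. ∎

We say that $f$ *has exponents* $\lambda_1,\dots,\lambda_p$, counted with multiplicity, if $\prod_i(\frac d{dt}+\lambda_i)f=0$. The eigenvalues of $\beta$ are exponents for $F$, $G$ and their derivatives.

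**Lemma 2.** $\|G'\|_1\le C(1+K)$.

*Proof.* Suppose $|f|\le1$ on $[0,\infty)$ and $f$ has $p$ exponents, each satisfying $0<|\mu|\le Q\operatorname{Re}\mu$. We show by induction on $p$ that $V(f):=\int_0^\infty|f'|\le C_pQ$. The case $p=0$ is trivial.

Pick an exponent $\mu$ and put $x=\operatorname{Re}\mu$. For $h>0$, the function $g_h(t)=f(t+h)-e^{-\mu h}f(t)$ has $p-1$ exponents and is bounded by 2. Hence $V(g_h)\le2C_{p-1}Q$. Define
$$\bar f(t)=x\int_0^{1/x}e^{\mu h}f(t+h)\,dh.$$
Then $\bar f-f=x\int_0^{1/x}e^{\mu h}g_h\,dh$, so $V(\bar f-f)\le2eC_{p-1}Q$. Integration by parts gives $|\bar f'|\le(e+1)x+e|\mu|\le7Qx$. Therefore
$$\int_0^{1/x}|f'|\le(7+2eC_{p-1})Q.$$
The definition of $g_{1/x}$ gives $\int_{1/x}^\infty|f'|\le V(g_{1/x})+e^{-1}V(f)$. Since $V(f)$ is finite, adding these two bounds completes the induction.

Apply the result to $f(t)=e^{-2Lt}G(t)/M$, for which $Q=2+K$ is admissible. ∎

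**Lemma 3.** *For two DGPs in $\mathcal M(K)$ with $K\le1$,*
$$|\tau-\tilde\tau|\le C\big(\|F-\tilde F\|_1+\|G-\tilde G\|_1\big).$$

*Proof.* Let $f$ have at most $m$ exponents, all with real part at least $-L$. Write $\mathsf E_hf(t)=f(t+h)$. The identity $\prod_i(\mathsf E_h-e^{-\lambda_ih})f=0$ gives
$$|f(t)|\le C\sum_{k=1}^m|f(t-kh)|\qquad\text{for } \tfrac12\le t\le1,\ \ 0<h\le\tfrac1{2m}.$$
Averaging over $h$, as in classical inequalities of Turán type, gives $\sup_{[1/2,1]}|f|\le C\|f\|_1$. For two such functions, splitting the convolution integral at $1/2$ gives $|(f*g)(1)|\le C\|f\|_1\|g\|_1$.

By Lemma 1, $\tilde G=\tilde G'*1=\tilde G'*\tilde\nu*\tilde F$ and $\tilde F*(\nu-\tilde\nu)=(\tilde F-F)*\nu$. Consequently
$$\tau-\tilde\tau=\big((G-\tilde G)*\nu\big)(1)+\big(\tilde G'*(\tilde F-F)*\nu*\tilde\nu\big)(1).$$
Both $\nu$ and $\nu*\tilde\nu$ equal $\delta_0$ plus a bounded density. The preceding paragraph controls the contributions of $\delta_0$, and Young's inequality controls the rest. Lemma 2 bounds $\|\tilde G'\|_1$. ∎

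### Two sampling inequalities

Let $f$ have $p\le m$ exponents, all with real part at least $-L$. For $0<h\le1$, put $z_i=e^{-\lambda_ih}$ and $\varphi(z)=z^v$. Newton's interpolation formula gives
$$f(a+vh)=\sum_{j=0}^{p-1}\varphi[z_1,\dots,z_{j+1}]\,\big((\mathsf E_h-z_1)\cdots(\mathsf E_h-z_j)f\big)(a). \tag{4}$$
This holds for nonnegative integers $v$. It also holds for all real $v$, with the principal power, if every $|\operatorname{Im}\lambda_i|\le1/h$. Indeed, on the solution space of the differential equation, $\mathsf E_h$ has characteristic polynomial $\prod_i(z-z_i)$, and in both cases $\mathsf E_{vh}=\varphi(\mathsf E_h)$.

By the Hermite–Genocchi formula, the $j$th divided difference in (4) is at most $|\binom vj|\sup|z|^{v-j}$ in modulus. The supremum is over the convex hull of the $z_i$. We use this in two cases.

*Slow exponents.* Suppose all exponents satisfy $\operatorname{Re}\lambda\le\Lambda/h$ and $|\operatorname{Im}\lambda|\le1/h$, where $\Lambda\ge1$. On the convex hull, $e^{-\Lambda}\cos1\le\operatorname{Re}z\le|z|\le e^{Lh}$. Hence
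$$|f(a+vh)|\le Ce^{m\Lambda}(2+v)^m\max_{0\le k<m}|f(a+kh)|,\qquad-1\le v\le1/h. \tag{5}$$
The factor $e^{m\Lambda}$ can be omitted when $v\ge m-1$, because then no power $v-j$ is negative.

*Fast exponents.* Suppose all exponents satisfy $\operatorname{Re}\lambda\ge x/h$, where $x\ge m$. Apply (4) with step $h/x$, integer power $\lfloor vx\rfloor$, and a base point in $[a,a+h/x)$. All nodes have modulus at most $e^{-1}$, and all sampled points lie in $[a,a+h]$. Hence
$$|f(a+vh)|\le Ce^{-xv/2}\sup_{[a,a+h]}|f|,\qquad v\ge0. \tag{6}$$

When both kinds of exponent occur, the slow and fast parts could in principle be large and cancel. A gap between them prevents this.

**Lemma 4.** *There is a constant $R\ge2m+2$ with the following property. Let $\Lambda\ge1$ and $x\ge R\Lambda$, and suppose each exponent of $f$ is slow or fast in the senses above. Write $f=f^{\rm s}+f^{\rm f}$ accordingly. With $\varepsilon=\max_{1\le k\le m}|f(a+kh)|$ and $S=\sup_{[a,a+h]}|f|$,*
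$$|f^{\rm f}(a+vh)|\le C(S+e^{m\Lambda}\varepsilon)e^{-xv/2},\qquad v\ge0.$$

*Proof.* Let $H=\sup_{[a,a+h]}|f^{\rm f}|$. By (6), $|f^{\rm s}(a+kh)|\le\varepsilon+CHe^{-x/2}$ for $1\le k\le m$. Apply (5) to $f^{\rm s}$ with base point $a+h$ and $-1\le v\le0$. This gives
$$H\le S+Ce^{m\Lambda}\varepsilon+Ce^{m\Lambda-x/2}H.$$
For large $R$, the last coefficient is at most $1/2$. Solve for $H$ and use (6) again. ∎

Call $f$ a *discrepancy* if it equals $F-\tilde F$ or $G-\tilde G$ for two DGPs in $\mathcal M(K)$, with $K\le1$. A discrepancy has $m$ exponents obeying Assumption 3. It satisfies $|f|\le2M$ on $[0,1]$ and $\|f'\|_1\le C$.

**Lemma 5 (Equidistant grid).** *Let $J\ge\max\{m,2L\}$ and define $\|f\|_{\rm eq}=\Delta\sum_{k=1}^J|f_k|+\sum_{k=1}^m|f_k|$. For every discrepancy $f$ and every $\Lambda_0>0$ with $K\Lambda_0\le1/2$,*
$$\|f\|_1\le C\big\{(1+\Delta e^{m\Lambda_0})\|f\|_{\rm eq}+\Delta/\Lambda_0\big\}.$$

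*Proof.* If $\Lambda_0<R^{m+1}$, the bound $\|f\|_1\le\|f\|_{\rm eq}+\Delta\|f'\|_1$ suffices.

Otherwise, consider the $m+1$ intervals $(\Lambda_0R^{-i-1},\Lambda_0R^{-i}]$ for $0\le i\le m$. One of them contains none of the numbers $\Delta\operatorname{Re}\lambda_j$. Let $\Lambda\ge1$ be its left endpoint. Exponents below this interval satisfy $\Delta|\operatorname{Im}\lambda|\le K\Lambda+L\Delta\le1$.

Lemma 4 therefore applies with $a=0$, $h=\Delta$ and $x=R\Lambda$. It gives
$$|f^{\rm f}(t)|\le He^{-(m+1)\Lambda t/\Delta},\qquad H=C(1+e^{m\Lambda}\|f\|_{\rm eq}).$$
Both $\|f^{\rm f}\|_1$ and $\Delta\sum_{k\ge1}|f^{\rm f}_k|$ are thus at most $H\Delta/\Lambda$.

On $[0,t_m]$, inequality (5) with base point $t_1$ gives
$$|f^{\rm s}|\le C\big(e^{m\Lambda}\|f\|_{\rm eq}+He^{-\Lambda}\big).$$
On $[t_k,t_{k+1}]$ with $m\le k<J$, use base point $t_{k-m+1}$. Then $m-1\le v\le m$, so $|f^{\rm s}|\le C\sum_{i=k-m+1}^k|f^{\rm s}_i|$. Integrating and summing, we find
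$$\|f\|_1\le C\big\{(1+\Delta e^{m\Lambda})\|f\|_{\rm eq}+H\Delta/\Lambda\big\}.$$
The claim follows because $\Lambda_0R^{-m-1}\le\Lambda\le\Lambda_0$. ∎

For the second inequality, define $\rho>1$ by $\rho^{m+1}=1+1/(2m)$. Given $0<h_0<1$, put $h_j=h_0^{\rho^j}$. Since $m\ge4$,
$$(h_j/h_{j'})^m\le h_j^{-1/2}\quad\text{and}\quad h_{j'}\ge h_j^{9/8}\qquad\text{for }j\le j'\le j+m+1. \tag{7}$$

**Lemma 6 (Clustered grid).** *There is $c_0\in(0,\frac1{m+1})$, depending only on $d$ and $M$, with the following property. Let $h_0\le c_0$ and $\ell\ge m$, and define $\|f\|_{\rm cl}=\sum_{j=0}^\ell h_j^{1/4}\sum_{k=2}^{m+1}|f(kh_j)|$. Every discrepancy satisfies*
$$\|f\|_1\le Ch_0^{-(m+1)}\big(\|f\|_{\rm cl}+h_{\ell-m}\big).$$

*Proof.* Put $x_j=h_j/(4h_{j+1})=h_j^{1-\rho}/4$. Choose $c_0$ small enough that every $x_j\ge\max\{R,L\}$.

Call $j\in\{0,\dots,\ell\}$ *good* if no exponent has modulus in $(1/h_j,1/h_{j+1}]$. Any $m+1$ consecutive indices include a good one.

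Fix a good $j$. Exponents of modulus at most $1/h_j$ are slow, with $h=h_j$ and $\Lambda=1$. Every exponent satisfies $|\lambda|\le2(\operatorname{Re}\lambda)_++2L$, so the others have $h_j\operatorname{Re}\lambda\ge2x_j-L\ge x_j$. Define
$$\varepsilon_j=\max_{2\le k\le m+1}|f(kh_j)|,\qquad S_j=\sup_{[h_j,2h_j]}|f|,\qquad q_j=\varepsilon_j+e^{-x_j/2}S_j.$$
Lemma 4 with $a=h=h_j$ gives $|f^{\rm f}(t)|\le Cq_j$ for $t\ge2h_j$. Applying (5) to $f^{\rm s}$ with base point $2h_j$ then gives
$$|f(t)|\le C(t/h_j)^mq_j,\qquad2h_j\le t\le1. \tag{8}$$

If $j'$ is the next good index, (7) and (8) give $S_j\le Ch_j^{-1/2}q_{j'}$. The factor $e^{-x_j/2}$ vanishes faster than every power of $h_j$. After decreasing $c_0$, we therefore have
$$h_j^{1/4}q_j\le h_j^{1/4}\varepsilon_j+h_{j'}^{1/4}q_{j'}.$$
The last good index is at least $\ell-m$. At that index, $e^{-x_j/2}S_j\le2Me^{-x_j/2}\le h_{\ell-m}$ for small $c_0$. Iterating, we obtain for every good $j$
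$$h_j^{1/4}q_j\le H:=\|f\|_{\rm cl}+h_{\ell-m}.$$

It remains to integrate over three regions.

- On $[2h_i,2h_{i-1}]$ with $1\le i\le\ell-m$, use (8) with a good $j\in[i,i+m]$. By (7), $|f|\le Ch_{i-1}^{-1/2-1/3}H$ there. These intervals contribute at most $CH\sum_ih_{i-1}^{1/6}\le CH$.
- On $[2h_0,1]$, a good $j\le m$ gives $|f|\le Ch_m^{-m-1/4}H\le Ch_0^{-(m+1)}H$.
- The interval $[0,2h_{\ell-m}]$ contributes at most $4Mh_{\ell-m}$. ∎

### Constructions for the lower bounds

We use the two-point method (Tsybakov, 2009, Chapter 2). If the laws of the full sample under two DGPs have Kullback–Leibler (KL) divergence at most $1/2$, their total variation distance is at most $1/2$. Every estimator then has mean absolute error at least $|\tau-\tilde\tau|/4$ under one of them.

Each family below extends to larger $d$ by adding independent stationary Ornstein–Uhlenbeck coordinates with unit rate and variance.

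**Family 1.** For $0\le\vartheta\le1$, let $X_0\sim N(0,I)$ and
$$dY=(-Y+\vartheta W)\,dt+\sqrt2\,dB^1,\qquad dW=-W\,dt+\sqrt2\,dB^2.$$
Here $\|\Phi(t)\|^2\le e^{-t}$, so $\operatorname{Var}(X_t)\preceq2I$ and the DGP lies in $\mathcal M(0)$. Direct calculation gives
$$\tau=\vartheta(1-e^{-1}),\qquad\tau_J^g=\tau\,\Delta/(e^\Delta-1). \tag{9}$$
By Girsanov's theorem, the KL divergence from the case $\vartheta=0$ is at most $n\vartheta^2/4$, even for complete trajectories. Taking $\vartheta=n^{-1/2}$ gives, on every grid,
$$\mathcal R(n,\mathcal T)\ge cn^{-1/2}. \tag{10}$$

The other two families are built from the stationary process
$$dU=-AU\,dt+(A+A^\top)^{1/2}dB,\qquad U_0\sim N(0,I). \tag{11}$$
Its law on a grid with gaps $\Delta_k=t_k-t_{k-1}$ depends on $A$ only through the matrices $e^{-\Delta_kA}$. Define
$$\Psi(\lambda)=\sum_{k=1}^J\lambda\Delta_ke^{-\lambda\Delta_k}.$$

**Lemma 7.** *Let $A$ and $\tilde A$ have symmetric parts at least $\lambda I$, where $\lambda>0$. Suppose that these symmetric parts are equal, or that every $\lambda\Delta_k\ge1$. The KL divergence between $n$ copies of the two sampled processes (11) is at most $Cn\lambda^{-2}\|A-\tilde A\|^2\Psi(\lambda)$.*

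*Proof.* Both processes are Markov with marginal law $N(0,I)$. The divergence for one subject is therefore the sum, over gaps $h$, of the divergences for $(U_0,U_h)$.

If $\lambda h\ge1$, both covariance matrices of this pair have spectrum in $[1-e^{-1},1+e^{-1}]$. The Gaussian KL formula and Duhamel's formula bound the divergence by
$$C\|e^{-hA}-e^{-h\tilde A}\|^2\le Ch^2e^{-2\lambda h}\|A-\tilde A\|^2.$$
If $\lambda h<1$, the diffusion matrices agree, and Girsanov's theorem gives the bound $Ch\|A-\tilde A\|^2/\lambda$. Both bounds are at most $C\lambda^{-2}\|A-\tilde A\|^2\lambda he^{-\lambda h}$. ∎

**Family 2.** Let $W$ be an independent scalar process of the form (11), with rate $\kappa\in(0,1]$. Set $(Y,Z)=U+bW$, where $b$ is a unit vector.

The spectrum of $\operatorname{Var}(X_t)$ lies between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$, so Assumption 1 holds. The treatment row has norm $\kappa$, and the eigenvalues of $\beta$ are $\kappa$ and those of $A$. The drift of $(Y,Z)$ is $-A(Y,Z)+(A-\kappa I)bW$. Hence
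$$\tau=e_Y^\top(I-e^{-A})(I-\kappa A^{-1})b. \tag{12}$$

**Family 3.** Let $\lambda\ge\lambda_*$, where $\lambda_*$ is a large absolute constant, and let $|s|\le2\lambda$. Let $(U^1,U^2)$ follow (11) with
$$A=\begin{pmatrix}\lambda&-s\\s&3\lambda\end{pmatrix}.$$
Let $U^3$ be an independent scalar process (11) with unit rate, and set
$$Y=U^1,\qquad Z=U^2-U^3,\qquad W=U^3+U^2/(3\lambda).$$
This change of coordinates does not involve $s$. The eigenvalues of $\beta$ are $1$ and $2\lambda\pm\sqrt{\lambda^2-s^2}$.

The noises of $Z$ and $W$ have covariance rate $6\lambda/(3\lambda)-2=0$, and both are independent of the noise of $Y$. Thus $\sigma$ can be taken diagonal. As $\lambda\to\infty$, the eigenvalues of $\operatorname{Var}(X_t)$ tend to $1$ and $(3\pm\sqrt5)/2$, so Assumption 1 holds.

Put $\gamma=3\lambda/(3\lambda+1)$, so that $U^2=\gamma(Z+W)$. The treatment drift is
$$-\tfrac s{3\lambda}Y-(2\gamma-1)Z-2\gamma W.$$
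Its coefficient vector has norm below 3, so Assumption 2 holds.

To compute the effect, let $(y,z)$ be the contrast in the counterfactual means of $(Y,Z)$, and put $v=\gamma(z+1)$. Then $y(0)=0$, $v(0)=\gamma$, and
$$y'=-\lambda y+sv,\qquad v'/\gamma=-sy-\big(3\lambda+\tfrac1{3\lambda}\big)v+1.$$
The equilibrium is
$$v_*=\big(3\lambda+\tfrac1{3\lambda}+\tfrac{s^2}\lambda\big)^{-1}\ge\tfrac1{8\lambda},\qquad y_*=sv_*/\lambda.$$
Differentiation shows that $(y-y_*)^2+(v-v_*)^2/\gamma$ decays at rate at least $2\lambda$. Hence $|v(t)-v_*|\le Ce^{-\lambda t}$, and
$$\tau=s\int_0^1e^{-\lambda(1-t)}v(t)\,dt=s\{v_*/\lambda+O(e^{-\lambda})\}.$$
For large $\lambda_*$ and $s>0$, it follows that
$$\tau(s)-\tau(-s)\ge s/(5\lambda^2). \tag{13}$$

Choose $s=c_1\lambda\min\{1,(n\Psi(\lambda))^{-1/2}\}$ with a small constant $c_1\le1$. The eigenvalues are then real, so the DGPs with parameters $\pm s$ lie in $\mathcal M(0)$. By Lemma 7, their divergence is at most $1/2$. Thus, for $d\ge3$, every grid, and every $\lambda\ge\lambda_*$,
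$$\mathcal R(n,\mathcal T)\ge\frac c\lambda\min\big\{1,(n\Psi(\lambda))^{-1/2}\big\}. \tag{14}$$

### Theorem 1

*Upper bounds.* Lemmas 1 and 2 give the bound for the g-formula. This also gives the second upper bound when $K>1$.

For $K\le1$, let $\theta$ return the effect of any DGP in $\mathcal M(K)$ with the given observed law. Its functions $F$ and $G$ agree with the true ones on the grid. Lemmas 3 and 5, with $\Lambda_0=1/(2K)$, bound its bias by $CK/J$. For $K=0$, let $\Lambda_0\to\infty$.

*Lower bounds.* For $0<K\le1$, use Family 3 with $\lambda=\pi J/K$ and $s=\pm\sqrt{\lambda^2+\pi^2J^2}$. The eigenvalues of $A$ are $2\lambda\pm i\pi J$, so Assumption 3 holds. For both signs, $e^{-\Delta A}=-e^{-2\lambda\Delta}I$, so the observed laws coincide. By (13), the effects differ by at least $cK/J$.

For $K>1$, use Family 2 with $\kappa=1$, $b=e_Y$, and
$$A=\begin{pmatrix}x&-s\\s&x\end{pmatrix},\qquad x=\max\{1,2\pi J/K\},\qquad s\in\{0,2\pi J\}.$$
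Assumption 3 holds, and $e^{-\Delta A}=e^{-x\Delta}I$ in both cases. By (12), the effects differ by
$$(1-e^{-x})\Big(\frac1x-\frac x{x^2+4\pi^2J^2}\Big)\ge\frac{1-e^{-1}}{2x}\ge c\min\{1,K/J\}.$$

These bounds apply to every strategy, including the g-formula. Equation (9) with $\vartheta=1$ shows that the g-formula also has bias at least $c/J$. ∎

### Theorem 2

*Lower bound.* Equation (10) gives the term $n^{-1/2}$. The pairs with identical observed laws in the proof of Theorem 1 give $\min\{1,K/J\}$. It remains to obtain $1/(J\log n)$, and we may assume $J\le n$, since otherwise (10) suffices.

Take $\lambda=C_1J\log n$. On the equidistant grid,
$$n\Psi(\lambda)=n\lambda e^{-\lambda/J}\le C_1n^{3-C_1},$$
which is uniformly as small as desired when the constant $C_1$ is large. For $d\ge3$, inequality (14) gives the claim.

For $d=2$, use Family 2 with $b=\kappa=1$ and scalar $A\in\{\lambda,2\lambda\}$. By (12), the effects differ by at least $(1-e^{-\lambda})/(2\lambda)$. Since $\lambda\Delta\ge1$, Lemma 7 bounds the divergence by $1/2$.

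*Upper bound for $K\le1$.* Let $\Xi$ be jointly Gaussian with $X_0$, and regress it on an intercept and $X_0$ by least squares. The estimated coefficient of $W_0$ is unbiased. By the formula for the mean of an inverse Wishart matrix, its variance is at most
$$\frac{M\operatorname{Var}(\Xi)}{n-d-2}\le\frac{C\operatorname{Var}(\Xi)}n. \tag{15}$$
This gives estimates $\hat F(t)$ and $\hat G(t)$ at each visit, with mean absolute error at most $Cn^{-1/2}$.

Choose a DGP in $\mathcal M(K)$ whose response functions $\tilde F,\tilde G$ minimize
$$\|\tilde F-\hat F\|_{\rm eq}+\|\tilde G-\hat G\|_{\rm eq}$$
to within $n^{-1/2}$, and let $\hat\tau$ be its effect. The choice can be made measurably, using a countable set of DGPs whose values on the grid are dense among those attainable.

The weights in $\|\cdot\|_{\rm eq}$ have a bounded sum. The triangle inequality therefore gives
$$\mathbb E\big[\|\tilde F-F\|_{\rm eq}+\|\tilde G-G\|_{\rm eq}\big]\le Cn^{-1/2}. \tag{16}$$
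Apply Lemmas 3 and 5 with $\Lambda_0=\min\{1/(2K),(\log n)/(4m)\}$, where $1/0=\infty$. We obtain
$$\mathbb E|\hat\tau-\tau|\le C\big\{n^{-1/2}+\Delta n^{-1/4}+\Delta(K+1/\log n)\big\}.$$
Since $n^{-1/4}\le C/\log n$, this is the required bound.

*Estimation of $\tau_J^g$, and the upper bound for $K>1$.* By Theorem 1, it suffices to estimate $\tau_J^g$ with error $Cn^{-1/2}$ for every $K$.

Integrating the treatment equation over $[0,1]$ and using Assumptions 1 and 2 shows that $\|e_W^\top\sigma\|\le C$. Consequently, for every $\phi\in\mathbb R^J$,
$$\operatorname{Var}\Big(\sum_k\phi_k(W_{t_k}-W_{t_{k-1}})\Big)\le C\Delta\|\phi\|^2.$$
Let $\hat\alpha_k=\hat F_{k-1}-\hat F_k$ be computed from $n'\ge d+3$ subjects. By (15) and $\|\alpha\|^2\le M^4\Delta$,
$$\operatorname{Var}(\hat\alpha)\preceq(C\Delta/n')I,\qquad\mathbb E[\hat\alpha\hat\alpha^\top]\preceq C\Delta I. \tag{17}$$

For each $p$ with $n_p=\lfloor n/(p+1)\rfloor\ge d+3$, form $p+1$ disjoint groups of $n_p$ subjects. Define $\hat T_p$ by estimating each of the $p+1$ factors in (3) from its own group.

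Telescope $\hat T_p-T_p$ into $p+1$ terms. In each term one factor is an estimation error, the earlier factors are true values, and the later factors are estimates. Conditional on the $G$ factor, the second moment of a term is a quadratic form in the tensor product of $p$ second-moment matrices. The vector in this form has $\binom Jp$ entries. By (15) and (17), each term has second moment at most
$$\frac{C^{p+1}\Delta^p}{n_p}\binom Jp\le\frac{C^{p+1}}{p!\,n_p}.$$
Since $n_p\ge n/(2p+2)$, summing over $p$ gives $\sum_p\mathbb E|\hat T_p-T_p|\le Cn^{-1/2}$. The omitted terms have $p+1>n/(d+3)$, and by (3) they total at most $C/n$. Thus $\sum_p\hat T_p$ is the required estimator. ∎

### Theorem 3

*Upper bound.* Put $\ell=\lfloor(J-1)/m\rfloor-1$, which is at least $m$ for $J\ge J_0$. Put
$$h_0=\min\{c_0,\ n^{-\rho^{m-\ell}/2}\},$$
so that $h_{\ell-m}\le n^{-1/2}$. Schedule visits at time 1 and at the times $kh_j$, for $2\le k\le m+1$ and $0\le j\le\ell$. This uses at most $J$ visits after baseline, and any others can be placed arbitrarily.

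Use the fitted DGP from the proof of Theorem 2, with $\|\cdot\|_{\rm cl}$ in place of $\|\cdot\|_{\rm eq}$. The weights again have a bounded sum, so (16) holds for this norm. Lemmas 3 and 6 give
$$\mathbb E|\hat\tau-\tau|\le Ch_0^{-(m+1)}n^{-1/2}\le Cn^{-1/2+(m+1)\rho^{m-\ell}/2}.$$
With $r=\rho^{-1/(2m)}$, we have $(m+1)\rho^{m-\ell}/2\le r^J$ for $J\ge J_0$.

*Lower bound.* Fix any grid, and put $\lambda_i=n^{8^{-i}/3}$ for $0\le i\le J$. The $J+1$ intervals $(\lambda_i^{-4},\lambda_i^{-1/2}]$ are disjoint. One of them therefore contains none of the $J$ gap lengths. For the corresponding $\lambda$, we separate short and long gaps and use $\sum_k\Delta_k=1$ to obtain
$$\Psi(\lambda)\le J\lambda^{-3}+\lambda e^{-\sqrt\lambda}\le CJ\lambda^{-3}.$$

Since $\lambda^3\le n$, inequality (14) gives $\mathcal R(n,\mathcal T)\ge c\{\lambda/(nJ)\}^{1/2}$ when $\lambda\ge\lambda_*$. When $\lambda<\lambda_*$, the same bound follows from (10). Using $\lambda\ge n^{8^{-J}/3}$ and (10) once more,
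$$\mathcal R(n,\mathcal T)\ge cn^{-1/2}\max\big\{1,\ J^{-1/2}n^{8^{-J}/6}\big\}.$$
If $\log n\le10^J$, then $n^{10^{-J}}\le e$, and the first entry of the maximum proves the claim. Otherwise, for $J\ge J_0$,
$$(8^{-J}/6-10^{-J})\log n\ge(5/4)^J/6-1\ge\tfrac12\log J,$$
and the second entry proves it. ∎

### Corollaries 1 and 2

For the first row of Corollary 1, minimize $n^{-1/2}+n/N$. The optimum has $n\asymp N^{2/3}$. For the second row, the error is at least a constant times $n^{-1/2}+n/(N\log N)$. The minimum of this expression is attained in order by $n\asymp(N\log N)^{2/3}$, where $\log n\asymp\log N$, so Theorem 2 gives a matching upper bound.

For the third row, take $J=\lceil C\log\log N\rceil$ and $n=\lfloor N/J\rfloor$ in Theorem 3. Conversely, if $J\ge\frac15\log\log N$, then (10) gives the lower bound. For smaller $J$, Theorem 3 gives the larger bound $cN^{-1/2}e^{\sqrt{\log N}}$.

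For Corollary 2, Markov's inequality turns the upper bound of Theorem 2 into a valid interval of the stated length. Each lower bound in that theorem came from two DGPs whose sample laws are within total variation $1/2$. Under either law, a valid interval contains both effects with probability at least $0.9-0.5$. Its expected length is therefore at least $0.4$ times their difference. ∎

### Proposition 1

Use Family 2 with $A=\lambda\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and a fixed $0<\kappa<\min\{1,J/z\}$. This DGP lies in $\mathcal M(0)$. As $\lambda\to\infty$, the row vector multiplying $b$ in (12) is
$$(1-\kappa/\lambda,\ \kappa/\lambda)+O(\lambda e^{-\lambda}).$$
Choose the unit vector $b$ orthogonal to it, with $b_2>0$. Then $\tau=0$ and $b_1\sim-\kappa/\lambda$.

The g-formula recursion for the contrast in $(Y,Z)$ is $v_k=e^{-\Delta A}(v_{k-1}-b)+e^{-\kappa\Delta}b$, with $v_0=0$. For fixed $J$, it gives
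$$\tau_J^g=e^{-\kappa/J}b_1+O(\lambda e^{-\lambda/J}),$$
and the same formula holds with $J/2$ in place of $J$. Therefore
$$\frac{|\tau_J^g|}{|\tau_J^g-\tau_{J/2}^g|}\longrightarrow\frac1{1-e^{-\kappa/J}}>\frac J\kappa>z.$$
Any sufficiently large $\lambda$ proves the claim. ∎
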